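# TWO-SIDED BOUNDS IN THE WASSERSTEIN DISTANCE FOR COMPLETELY RANDOM VECTORS

Claude

*Autonomous unpublished manuscript*

Dependence in Bayesian nonparametric models built on completely random vectors can be quantified by a Wasserstein distance between their set-wise evaluations. For two vectors with the same marginals and finite second moments, Catalano, Lijoi and Prünster bounded this distance by a transport cost between the Lévy measures. We show that their bound is the first of a nonincreasing sequence of bounds, all defined through Lévy measures, and we prove a converse. For homogeneous vectors with finite fourth moments and total mass $\alpha\to\infty$, the second bound exceeds the distance by $O(\log\alpha)$, whereas for distinct bivariate laws the excess of the first is of order $\sqrt\alpha$. The converse needs no homogeneity: for fixed marginals, the distance is at least a constant times the square of the first bound. The exponent 2 is optimal, for instance with gamma marginals. As an application, we determine up to absolute constants the distance from independence in the bivariate additive gamma model, where the earlier bound has the wrong order under weak dependence.

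*MSC2020 subject classifications.* 60G57, 60E07, 49Q22.
*Key words and phrases.* Chaos expansion, completely random vectors, dependence, Lévy measure, Wasserstein distance.

## 1. Introduction

Observations collected in $k$ groups are partially exchangeable if reordering them inside each group leaves their joint law unchanged. For infinite sequences, de Finetti's theorem [8] provides random probabilities $\tilde p_1,\dots,\tilde p_k$ from which the groups are sampled independently. The groups are pooled when the $\tilde p_j$ coincide, and they share no information when the $\tilde p_j$ are independent. Many priors between these extremes are obtained by transforming a completely random vector (CRV), that is, a vector of random measures with jointly independent increments [11, 17]. To locate such a prior between the extremes, Catalano, Lijoi and Prünster [7] introduced the distance

$$d_{\mathcal W}(\tilde{\boldsymbol\mu}^1,\tilde{\boldsymbol\mu}^2)=\sup_A\mathcal W\big(\tilde{\boldsymbol\mu}^1(A),\tilde{\boldsymbol\mu}^2(A)\big),$$

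where $\mathcal W$ is the quadratic Wasserstein distance on $\mathbb R^k$. Related measures of dependence are reviewed in [5].

A CRV is specified through the Lévy measures $\nu_A$ of its evaluations, so one would like to control $d_{\mathcal W}$ through these. The main result of [7], Theorem 5, does so for bivariate CRVs in the same Fréchet class, refining a compound Poisson argument of Mariucci and Reiß [19]. Catalano, Lavenant, Lijoi and Prünster [6] identified the bound with the extended Wasserstein distance $\mathcal W_*$ of [9, 12], so that in any dimension it reads

$$\mathcal W\big(\tilde{\boldsymbol\mu}^1(A),\tilde{\boldsymbol\mu}^2(A)\big)\le\mathcal W_*(\nu_A^1,\nu_A^2).\tag{1}$$

The coupling behind (1) matches the jumps one by one. For Lévy processes, Kang and Lim [14] proved that it is optimal among Feller couplings and asymptotically optimal in small time. Lim and Ooi [18] extended the optimality to all immersion couplings. Hence (1) cannot be improved by coupling the associated processes in a nonanticipating way. In this work we improve it in two directions, always assuming equal marginals and finite second moments.

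(i) *Upper bounds.* A sum of jumps does not reveal its summands, and (1) makes no use of this. In Theorem 2 we construct bounds $\mathcal W_*=\mathcal B_1\ge\mathcal B_2\ge\cdots$, where $\mathcal B_n$ takes into account sums of up to $n$ jumps. For a pair of homogeneous CRVs with total mass $\alpha$ and finite fourth moments, Theorem 3 gives

$$0\le\mathcal B_2-d_{\mathcal W}\le C\log(1+\alpha),$$

with $C$ depending on the jump measures. In contrast, for every such pair of distinct bivariate laws the error of (1) grows like $\sqrt\alpha$.

(ii) *Lower bounds.* Let $D=\sup_A\mathcal W_*(\nu_A^1,\nu_A^2)$, which is the distance used in [6], and let $M$ be the sum of the first absolute moments of the two Lévy intensities. Without assuming homogeneity, Theorem 4 gives

$$\frac{D^2}{D+4M}\le d_{\mathcal W}\le D.$$

To our knowledge, no quantitative converse to (1) of this kind was available. With gamma marginals, both sides are attained up to constants.

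The gain can be one of order. In the bivariate additive gamma model of [17], let $\lambda$ be the weight of the shared component. The bound of [7] on the squared distance from independence is of order $\alpha\lambda$. Theorem 10 shows that the true order is $\lambda^2\{\alpha+\log(1+\alpha/\lambda)\}$, and that $\mathcal B_2$ attains it. We do not claim that $\mathcal B_2$ and $d_{\mathcal W}$ are comparable for all pairs of CRVs.

The upper bounds combine two known tools. The first is the dynamic description of $\mathcal W$ [1, 3], with its link to weighted negative Sobolev norms [20]. The second is the chaos expansion of the variance of a Poisson functional [13, 15]. In related work, Autran [2] computes the speed of curves of infinitely divisible laws for the distance of order 1, in the presence of a Gaussian component.

Section 2 fixes the notation. Sections 3 and 4 contain the upper and the lower bounds. Sections 5 and 6 make them explicit for comparisons with exchangeability and near independence, and Section 7 treats the additive model. The proofs are collected in Section 8.

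## 2. Preliminaries

Let $\mathbb X$ be a Polish space with Borel $\sigma$-algebra $\mathcal X$. Set $\mathbb R_+^k=[0,\infty)^k\setminus\{0\}$ and let $|\cdot|$ be the Euclidean norm. All CRVs in this paper have the form

$$\tilde{\boldsymbol\mu}(A)=\int_{\mathbb R^k_+\times A}s\,\mathcal N(ds,dx),\qquad A\in\mathcal X,$$

where $\mathcal N$ is a Poisson random measure whose intensity $\nu$ satisfies

$$\nu(\mathbb R_+^k\times\{x\})=0\ \text{ for all }x\in\mathbb X,\qquad\int(|s|+|s|^2)\,\nu(ds,dx)<\infty.$$

Infinite activity is not required. We write $\nu_A=\nu(\cdot\times A)$ and $m_A=\int|s|\,\nu_A(ds)$. Two CRVs are in the same *Fréchet class* if their $j$th components have the same law for every $j$.

A CRV is *homogeneous* if $\nu(ds,dx)=\alpha\rho(ds)P_0(dx)$ for an atomless probability $P_0$. We call $\alpha>0$ its total mass and $\rho$ its jump measure. When two homogeneous CRVs are compared, they share $\alpha$ and $P_0$. Given a marginal jump measure $\pi$ on $(0,\infty)$, independent components correspond to the measure $\rho^{\rm ind}$ that puts a copy of $\pi$ on each axis. Equal, or comonotonic, components correspond to the image $\rho^{\rm co}$ of $\pi$ under $x\mapsto x\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. The marginals are *gamma* if $\pi(dx)=x^{-1}e^{-x}dx$.

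Let $\mathcal M$ be the set of Borel measures on $\mathbb R^k\setminus\{0\}$ with finite second moment. Whenever a measure on $\mathbb R^k$ is regarded as a Lévy measure, its mass at the origin is discarded. For $\nu\in\mathcal M$, let $Q_\nu$ be the centered law with characteristic function $e^{\psi_\nu}$, where

$$\psi_\nu(\xi)=\int\big(e^{i\langle\xi,s\rangle}-1-i\langle\xi,s\rangle\big)\,\nu(ds).$$

Its covariance matrix is $\Sigma(\nu)=\int ss^\top\nu(ds)$. CRVs in the same Fréchet class have equal means, so that

$$\mathcal W\big(\tilde{\boldsymbol\mu}^1(A),\tilde{\boldsymbol\mu}^2(A)\big)=\mathcal W(Q_{\nu^1_A},Q_{\nu^2_A}).\tag{2}$$

**Definition 1.** A coupling of $\nu^1,\nu^2\in\mathcal M$ is a measure $\gamma$ on $\mathbb R^{2k}\setminus\{0\}$ whose two projections agree with $\nu^1$ and $\nu^2$ away from the origin. The *extended Wasserstein distance* is given by

$$\mathcal W_*(\nu^1,\nu^2)^2=\inf_\gamma\int|s-s'|^2\,\gamma(ds,ds').$$

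This is a metric on $\mathcal M$ and the infimum is attained [12, 14]. Clearly $\mathcal W_*(t\nu^1,t\nu^2)=\sqrt t\,\mathcal W_*(\nu^1,\nu^2)$, and $\mathcal W_*\le\mathcal W$ on probability measures. By keeping common mass in place and exchanging the rest with the origin, one finds

$$\mathcal W_*(\nu+\eta^1,\nu+\eta^2)^2\le\int|s|^2\,d(\eta^1+\eta^2).\tag{3}$$

Finally, $\mathcal G(\nu^1,\nu^2)$ denotes the Wasserstein distance between the Gaussian laws $N(0,\Sigma(\nu^1))$ and $N(0,\Sigma(\nu^2))$. Gelbrich's inequality [10] gives $\mathcal W(Q_{\nu^1},Q_{\nu^2})\ge\mathcal G(\nu^1,\nu^2)$.

## 3. Upper bounds on Fréchet classes

Our bounds are lengths of curves of Lévy measures. Let $\mathcal T$ be the space of real trigonometric polynomials on $\mathbb R^k$, with arbitrary frequencies, and let $\Delta_sG(x)=G(x+s)-G(x)$. For $\nu\in\mathcal M$, $F\in\mathcal T$ and $j\ge1$, define

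$$\Lambda(\nu,F)=\int\big(F(s)-F(0)-\langle s,\nabla F(0)\rangle\big)\,\nu(ds),$$

$$\mathcal E_j(\nu,F)=\frac1{j!}\int\big|\Delta_{s^1}\cdots\Delta_{s^j}\nabla F(0)\big|^2\,\nu(ds^1)\cdots\nu(ds^j).$$

The term $\mathcal E_j$ involves the values of $\nabla F$ at sums of up to $j$ jumps.

**Definition 2.** Let $n\in\{1,2,\dots,\infty\}$ and let $(\nu_u)_{u\in I}$ be a curve in $\mathcal M$, where $I$ is a compact interval. A nonnegative $g\in L^1(I)$ is an *$n$-speed* of the curve if, for every $F\in\mathcal T$, the map $u\mapsto\Lambda(\nu_u,F)$ is absolutely continuous and

$$\Big|\frac d{du}\Lambda(\nu_u,F)\Big|\le g(u)\Big(\sum_{j=1}^n\mathcal E_j(\nu_u,F)\Big)^{1/2}\quad\text{for a.e. }u.\tag{4}$$

We denote by $\mathcal B_n(\nu^1,\nu^2)$ the infimum of $\int_Ig$ over all curves from $\nu^1$ to $\nu^2$ and all their $n$-speeds.

Curves can be reversed and concatenated, so $\mathcal B_n$ is symmetric and satisfies the triangle inequality. Any single curve gives an upper estimate of it. The next result shows that nothing is lost along a curve when all the terms are kept.

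**Proposition 1.** *A curve $(\nu_u)$ in $\mathcal M$ has an $\infty$-speed if and only if $u\mapsto Q_{\nu_u}$ is absolutely continuous for $\mathcal W$. In this case its smallest $\infty$-speed is, almost everywhere, the metric derivative*

$$\lim_{h\to0}|h|^{-1}\,\mathcal W(Q_{\nu_u},Q_{\nu_{u+h}}).$$

Keeping only the first term gives back (1).

**Theorem 2.** *Let $\tilde{\boldsymbol\mu}^1$ and $\tilde{\boldsymbol\mu}^2$ be CRVs in the same Fréchet class. For every $A\in\mathcal X$,*

$$\mathcal W\big(\tilde{\boldsymbol\mu}^1(A),\tilde{\boldsymbol\mu}^2(A)\big)\le\mathcal B_\infty(\nu^1_A,\nu^2_A)\le\dots\le\mathcal B_2(\nu^1_A,\nu^2_A)\le\mathcal B_1(\nu^1_A,\nu^2_A)=\mathcal W_*(\nu^1_A,\nu^2_A).$$

The second bound is well suited to $d_{\mathcal W}$ because it is nondecreasing in the total mass, which removes the supremum over sets in the homogeneous case.

**Theorem 3.** *Let $\rho^1,\rho^2$ be jump measures with the same marginals. Let $d(\alpha)$ be the distance $d_{\mathcal W}$ between the corresponding homogeneous CRVs with total mass $\alpha$, and set $b(\alpha)=\mathcal B_2(\alpha\rho^1,\alpha\rho^2)$.*

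(a) *For every $\alpha>0$, $\ d(\alpha)\le b(\alpha)\le\sqrt\alpha\,\mathcal W_*(\rho^1,\rho^2)$.*

(b) *The ratio $b(\alpha)/\sqrt\alpha$ is nonincreasing. Both $b(\alpha)/\sqrt\alpha$ and $d(\alpha)/\sqrt\alpha$ converge to $\mathcal W_*(\rho^1,\rho^2)$ as $\alpha\to0$, and to $\mathcal G(\rho^1,\rho^2)$ as $\alpha\to\infty$.*

(c) *If $\rho^1,\rho^2$ have finite fourth moments, there is $C=C(\rho^1,\rho^2)$ such that $b(\alpha)-d(\alpha)\le C\log(1+\alpha)$ for every $\alpha>0$.*

(d) *If $k=2$ and $\rho^1\ne\rho^2$, then $\mathcal G(\rho^1,\rho^2)<\mathcal W_*(\rho^1,\rho^2)$.*

Thus, for every pair of distinct homogeneous laws in the bivariate setting of [7], the ratio of the new bound to the old one converges to a limit strictly below 1 as $\alpha\to\infty$.

**Remark 1.** The two limits of $d(\alpha)/\sqrt\alpha$ also follow from [14] and from the central limit theorem, respectively. The point of (b) is that a single bound has both. With fourth moments, the quantitative central limit theorems of [4, 21] give $d(\alpha)\le\sqrt\alpha\,\mathcal G+C$, without a logarithm. However, that constant does not vanish as $\rho^2$ approaches $\rho^1$, so this estimate misses the small distances found in Sections 6 and 7.

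## 4. Lower bounds on Fréchet classes

We now determine how far below (1) the distance can fall. For two CRVs, set

$$D=\sup_{A\in\mathcal X}\mathcal W_*(\nu_A^1,\nu_A^2),\qquad M=m^1_{\mathbb X}+m^2_{\mathbb X}.$$

**Theorem 4.** *Let $\tilde{\boldsymbol\mu}^1$ and $\tilde{\boldsymbol\mu}^2$ be nonzero CRVs in the same Fréchet class, not necessarily homogeneous. Then*

$$\frac{D^2}{D+4M}\le d_{\mathcal W}(\tilde{\boldsymbol\mu}^1,\tilde{\boldsymbol\mu}^2)\le D.\tag{5}$$

The constants do not depend on $k$. Moreover, $M\le2\sum_j\mathbb E\tilde\mu^1_j(\mathbb X)$ and $D^2\le2\sum_j\operatorname{Var}\tilde\mu^1_j(\mathbb X)$, so the denominator is bounded in terms of the marginals. The distances proposed in [7] and [6] are therefore Hölder equivalent on each Fréchet class. The proof selects a suitable small set and applies the following estimate to it.

**Lemma 5.** *If $\nu^1,\nu^2\in\mathcal M$ have finite first absolute moments and $\int s\,d\nu^1=\int s\,d\nu^2$, then*

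$$\mathcal W(Q_{\nu^1},Q_{\nu^2})\ge\mathcal W_*(\nu^1,\nu^2)-\int|s|\,d(\nu^1+\nu^2).$$

## 5. Comparison with exchangeability

Let $\tilde{\boldsymbol\mu}$ have identically distributed components with Lévy measures $\pi_A$, and let $\tilde{\boldsymbol\mu}^{\rm co}$ be the comonotonic CRV in its Fréchet class. As observed in [7], Theorem 2, transport to the diagonal is a one-dimensional problem. Write $\bar s=(s_1+\dots+s_k)/k$, let $\bar\nu_A$ be the image of $\nu_A$ under $s\mapsto\bar s$, and set

$$V_A=\int|s-\bar s\mathbf 1|^2\,\nu_A(ds).$$

**Proposition 6.** *For every $A\in\mathcal X$ and every $n$,*

$$\mathcal W\big(\tilde{\boldsymbol\mu}(A),\tilde{\boldsymbol\mu}^{\rm co}(A)\big)^2=V_A+k\,\mathcal W(Q_{\bar\nu_A},Q_{\pi_A})^2\le V_A+k\,\mathcal B_n(\bar\nu_A,\pi_A)^2.$$

*Moreover, $V_{\mathbb X}\le d_{\mathcal W}(\tilde{\boldsymbol\mu},\tilde{\boldsymbol\mu}^{\rm co})^2\le D^2\le2V_{\mathbb X}$.*

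For this comparison, the right-hand side of (5) is thus attained within a factor $\sqrt2$, and only the constant can be improved. We do so for the two extreme models with gamma marginals.

**Corollary 7.** *Let $\tilde{\boldsymbol\mu}^{\rm ind}$ and $\tilde{\boldsymbol\mu}^{\rm co}$ have $k$ gamma marginals with total mass $\alpha$. Then*

$$0\le d_{\mathcal W}(\tilde{\boldsymbol\mu}^{\rm ind},\tilde{\boldsymbol\mu}^{\rm co})^2-2(k-\sqrt k)\,\alpha\le0.421\,(\sqrt k-1)^2\frac\alpha{1+\alpha}.$$

For $k=2$, Corollary 11 of [7] bounds the squared distance by approximately $1.24\,\alpha$. Corollary 7 shows that it is within $0.073$ of $(4-2\sqrt2)\alpha\approx1.172\,\alpha$ for all $\alpha$.

## 6. Bounds near independence

In this section $k=2$, and both marginal jump measures equal $\pi(dx)=\pi(x)\,dx$. When the two CRVs have an independent part in common, $\mathcal B_2$ can be bounded without solving any transport problem. On $\{s_2>0\}$, disintegrate a jump measure as $\rho(ds_1,ds_2)=\rho(ds_1\mid s_2)\,\pi(ds_2)$. Given $\rho^1$ and $\rho^2$, define

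$$T(x\mid y)=\rho^1\big((x,\infty)\mid y\big)-\rho^2\big((x,\infty)\mid y\big),\qquad x,y>0.$$

**Theorem 8.** *Let $\tilde{\boldsymbol\mu}^1,\tilde{\boldsymbol\mu}^2$ be homogeneous with total mass $\alpha$, marginals $\pi$ and jump measures $\rho^1,\rho^2\ge\theta\rho^{\rm ind}$, for some $\theta>0$. Then, with the convention $0/0=0$,*

$$d_{\mathcal W}^2\le\mathcal B_2(\alpha\rho^1,\alpha\rho^2)^2\le\frac\alpha\theta\int\Big(\int_0^\infty T(x\mid y)\,dx\Big)^2\pi(dy)+\frac1{\theta^2}\iint\frac{T(x\mid y)^2}{\pi(x)}\,dx\,\pi(dy).\tag{6}$$

Only the first term grows with $\alpha$, and it depends only on the conditional means of one coordinate given the other. Both terms are quadratic in $\rho^1-\rho^2$, whereas $\mathcal W_*^2$ may be linear in it. This yields the optimality of Theorem 4.

**Corollary 9.** *Suppose that the density of $\pi$ is bounded away from zero on some interval. There are jump measures $\rho^1_\lambda,\rho^2_\lambda$, for $\lambda\in(0,1]$, with marginals $\pi$ and such that, for every total mass $\alpha$,*

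$$D\asymp\sqrt{\alpha\lambda},\qquad d_{\mathcal W}\asymp\mathcal B_2(\alpha\rho^1_\lambda,\alpha\rho^2_\lambda)\asymp\frac{D^2}{D+4M}\asymp\min\{\lambda,\sqrt{\alpha\lambda}\}.$$

*Here $\asymp$ means that the ratio is bounded above and below by positive constants depending only on $\pi$.*

For fixed $\alpha$ and $\lambda\to0$, the distance is of order $D^2$. Hence the exponent 2 in (5) cannot be lowered in any such Fréchet class, including those with gamma and generalized gamma marginals.

## 7. Measuring dependence in the additive model

The GM-dependent, or additive, CRV of [17] is obtained by adding one shared completely random measure to two independent ones. Its jump measure is

$$\rho_\lambda=(1-\lambda)\rho^{\rm ind}+\lambda\rho^{\rm co};$$

see [6]. In the notation of [7], $\lambda=1-z$. For gamma marginals, Corollary 16 of [7] bounds the squared distance from independence by approximately $1.24\,\alpha\lambda$.

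**Theorem 10.** *Let $\tilde{\boldsymbol\xi}$ be a bivariate additive CRV with gamma marginals, total mass $\alpha>0$ and weight $\lambda\in(0,1]$. Let $\tilde{\boldsymbol\xi}^{\rm ind}$ have the same marginals and independent components, and set*

$$\Psi=\lambda^2\Big\{\alpha+\log\Big(1+\frac\alpha\lambda\Big)\Big\}.$$

*There are absolute constants $c,C>0$ such that*

$$c\,\Psi\le d_{\mathcal W}(\tilde{\boldsymbol\xi},\tilde{\boldsymbol\xi}^{\rm ind})^2\le\mathcal B_2(\alpha\rho_\lambda,\alpha\rho^{\rm ind})^2\le C\,\Psi,$$

*whereas $\alpha\lambda/5\le D^2\le4\alpha\lambda$.*

The discrepancy has a simple source. The distance $\mathcal W_*$ must move each shared jump all the way to an axis. However, two independent jumps, one on each axis, already produce values near the diagonal, and $\mathcal E_2$ accounts for them.

## 8. Proofs

### 8.1. Background results

We use three standard facts.

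(F1) ([1], Theorem 8.3.1.) Let $(Q_u)_{u\in I}$ be a weakly continuous curve of probabilities on $\mathbb R^k$ with finite second moments. Suppose that a Borel vector field $v$ satisfies $\int_I\|v_u\|_{L^2(Q_u)}du<\infty$ and

$$\iint\big(\partial_u\phi+\langle v_u,\nabla\phi\rangle\big)\,dQ_u\,du=0$$

for all smooth $\phi$ with compact support in $\operatorname{int}(I)\times\mathbb R^k$. Then the Wasserstein distance between the endpoints is at most $\int_I\|v_u\|_{L^2(Q_u)}du$.

(F2) (Lyapunov's theorem; [22], Theorem 5.5.) Given finitely many finite atomless measures, a measurable set $A$ and $t\in[0,1]$, there is $A'\subset A$ to which each of them assigns $t$ times the measure of $A$.

(F3) ([23], Theorem 5.10.) The support of an optimal coupling for $\mathcal W$ is cyclically monotone. That is, $\sum_l\langle y_l,x_{l+1}-x_l\rangle\le0$ for every finite cycle of points $(x_l,y_l)$ in it.

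The next identity is a special case of the Poisson variance expansion [13, 15]. For trigonometric polynomials it has a short proof. Write $e_\xi(x)=e^{i\langle\xi,x\rangle}$.

**Lemma 11.** *Let $\nu\in\mathcal M$, $X\sim Q_\nu$, $f\in\mathcal T$ and $F(x)=\mathbb Ef(x+X)$. Then*

$$\mathbb E|\nabla f(X)-\mathbb E\nabla f(X)|^2=\sum_{j\ge1}\mathcal E_j(\nu,F).$$

*Proof.* Set

$$K_\nu(\xi,\xi')=\int(e_\xi-1)\overline{(e_{\xi'}-1)}\,d\nu=\psi_\nu(\xi-\xi')-\psi_\nu(\xi)-\psi_\nu(-\xi').$$

Since $\Delta_se_\xi=(e_\xi(s)-1)e_\xi$, every $F=\sum_lc_le_{\xi_l}$ in $\mathcal T$ satisfies

$$\mathcal E_j(\nu,F)=\frac1{j!}\sum_{l,l'}c_l\bar c_{l'}\langle\xi_l,\xi_{l'}\rangle K_\nu(\xi_l,\xi_{l'})^j.\tag{7}$$

The coefficients of $f$ are $c_le^{-\psi_\nu(\xi_l)}$. The covariance of $e^{-\psi_\nu(\xi)}e_\xi(X)$ and $e^{-\psi_\nu(\xi')}e_{\xi'}(X)$ is $e^{K_\nu(\xi,\xi')}-1$. Summing (7) over $j$ proves the claim. $\square$

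### 8.2. Proof of Proposition 1

Write $Q_u=Q_{\nu_u}$ and $\psi_u=\psi_{\nu_u}$. After extending $\Lambda$ to complex polynomials by linearity, $\Lambda(\nu_u,e_\xi)=\psi_u(\xi)$. Fix a finite symmetric set $\Xi\subset\mathbb R^k$, and let $\mathcal T_\Xi\subset\mathcal T$ consist of the polynomials with frequencies in $\Xi$. For $f\in\mathcal T_\Xi$, set

$$F_u(x)=\int f(x+y)\,Q_u(dy).$$

The map $f\mapsto F_u$ multiplies each coefficient by $e^{\psi_u(\xi)}\neq0$, so it is a bijection of $\mathcal T_\Xi$. At every $u$ where the $\psi_u(\xi)$, $\xi\in\Xi$, are differentiable,

$$\frac d{du}\int f\,dQ_u=\frac d{dw}\Lambda(\nu_w,F_u)\Big|_{w=u}.\tag{8}$$

Suppose first that $g$ is an $\infty$-speed. Then each $\psi_u(\xi)$ is absolutely continuous in $u$, and $(Q_u)$ is weakly continuous. Outside one null set, (4) holds for a countable dense subset of the finite-dimensional space $\mathcal T_\Xi$, and hence for all of $\mathcal T_\Xi$. By (8) and Lemma 11,

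$$\Big|\int f\,d(Q_{u'}-Q_u)\Big|\le\int_u^{u'}g(w)\,\|\nabla f\|_{L^2(Q_w)}\,dw\tag{9}$$

for all $f\in\mathcal T$ and $u<u'$. This extends to $f\in C_c^\infty(\mathbb R^k)$. Indeed, periodizing $f$ with a growing period and truncating the Fourier series gives polynomials that converge to $f$, together with their gradients, boundedly and pointwise.

Let $\phi_u(x)$ be a test function as in (F1). For a partition $(u_l)$ of $I$,

$$0=\sum_l\int(\phi_{u_{l+1}}-\phi_{u_l})\,dQ_{u_{l+1}}+\sum_l\int\phi_{u_l}\,d(Q_{u_{l+1}}-Q_{u_l}).$$

Apply (9) to the second sum and let the mesh vanish. By the Cauchy–Schwarz inequality,

$$\Big|\iint\partial_u\phi\,dQ_u\,du\Big|\le\Big(\int_Ig\Big)^{1/2}\Big(\iint|\nabla\phi|^2g(u)\,dQ_u\,du\Big)^{1/2}.$$

The Riesz representation theorem provides a vector field $z$ with $\iint|z|^2g\,dQ_u\,du\le\int_Ig$ such that $v=gz$ solves the equation in (F1). Another application of Cauchy–Schwarz gives $\int_I\|v_u\|_{L^2(Q_u)}du\le\int_Ig$. The same argument applies to every subinterval, so

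$$\mathcal W(Q_u,Q_{u'})\le\int_u^{u'}g.$$

Thus the curve is absolutely continuous, and its metric derivative is at most $g$ almost everywhere.

Conversely, let $(Q_u)$ be absolutely continuous with metric derivative $g$. The function $(u,\xi)\mapsto e^{\psi_u(\xi)}$ is jointly continuous and never zero. It therefore has a continuous logarithm vanishing at $\xi=0$, which must be $\psi_u(\xi)$. Since $e_\xi$ is Lipschitz, $e^{\psi_u(\xi)}$ is absolutely continuous in $u$, and hence so is $\psi_u(\xi)$.

Let $(X,X')$ be an optimal coupling of $Q_u$ and $Q_{u+h}$. Both laws are centered, so Taylor's formula gives, for $f\in\mathcal T_\Xi$,

$$\mathbb Ef(X')-\mathbb Ef(X)=\mathbb E\langle\nabla f(X)-\mathbb E\nabla f(X),X'-X\rangle+O\big(\mathcal W(Q_u,Q_{u+h})^2\big).$$

Divide by $h$ and use (8) and Lemma 11. For almost every $u$, we obtain (4) with $n=\infty$ for all polynomials of the form $F_u$, that is, for all of $\mathcal T_\Xi$. As $\Xi$ is arbitrary, $g$ is an $\infty$-speed.

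### 8.3. Proof of Theorem 2

The first inequality follows from Proposition 1 and (2). The bounds are nonincreasing in $n$ because $\mathcal E_j\ge0$.

Let $\gamma$ be a coupling of arbitrary $\nu^1,\nu^2\in\mathcal M$. For $u\in[0,1]$, let $\nu_u$ be its image under $s_u=(1-u)s+us'$. Then

$$\frac d{du}\Lambda(\nu_u,F)=\int\langle s'-s,\nabla F(s_u)-\nabla F(0)\rangle\,d\gamma,$$

where differentiation is justified because the integrand is bounded by a multiple of $|s|^2+|s'|^2$. By Cauchy–Schwarz, the constant $(\int|s-s'|^2d\gamma)^{1/2}$ is a 1-speed. Hence

$$\mathcal B_n\le\mathcal B_1\le\mathcal W_*\quad\text{on }\mathcal M\times\mathcal M.\tag{10}$$

For the reverse inequality, note that

$$\Lambda(t\nu,F)=t\Lambda(\nu,F),\qquad\mathcal E_j(t\nu,F)=t^j\mathcal E_j(\nu,F).\tag{11}$$

Together with Proposition 1 and Lemma 5, whose proof in Section 8.6 is self-contained, this gives

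$$\sqrt t\,\mathcal B_1(\nu^1_A,\nu^2_A)=\mathcal B_1(t\nu^1_A,t\nu^2_A)\ge\sqrt t\,\mathcal W_*(\nu_A^1,\nu_A^2)-t(m^1_A+m^2_A).$$

Divide by $\sqrt t$ and let $t\to0$.

### 8.4. Proof of Theorem 3

The main step compares a jump measure with a Gaussian jump measure having the same second moments.

**Lemma 12.** *Let $\rho\in\mathcal M$ have finite fourth moment, and regard $\varphi=N(0,\Sigma(\rho))$ as an element of $\mathcal M$. There is $C=C(\rho)$ such that $\mathcal B_2(\alpha\rho,\alpha\varphi)\le C(1+\log\alpha)$ for all $\alpha\ge1$.*

*Proof.* We may assume $\Sigma=\Sigma(\rho)\ne0$. For $\eta\in\mathcal M$, let $\eta_r$ be its image under $s\mapsto rs$, and set

$$S\eta=\int_0^1\eta_r\,dr,\qquad S^*\eta=\int_0^1r^{-2}\eta_r\,dr.$$

Then $\Sigma(S^*\eta)=\Sigma(\eta)$ and $S\eta\le S^*\eta$. Moreover,

$$SS^*\eta=\frac12\int_0^1(r^{-2}-1)\,\eta_r\,dr\le S^*\eta.$$

Define $\rho^\circ=(S^*\rho+\varphi+S^*\varphi)/3$ and fix $\eta\in\{\rho,\varphi\}$. The measures $\eta$ and $\rho^\circ$ have finite fourth moments and second-moment matrix $\Sigma$. They are concentrated on the range of $\Sigma$ and satisfy

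$$S(\eta+\rho^\circ)\le5\rho^\circ,\qquad\varphi\le3\rho^\circ.\tag{12}$$

By the triangle inequality, it suffices to bound $\mathcal B_2(\alpha\eta,\alpha\rho^\circ)$.

Let $Z$ be standard Gaussian and $Y=\Sigma^{1/2}Z$. For $F\in\mathcal T$, put

$$\bar F(x)=\mathbb EF(x+Y),\qquad R=F-\bar F,\qquad q(x)^2=\mathbb E|\Delta_x\Delta_Y\nabla F(0)|^2.$$

For $s$ in the range of $\Sigma$, let $s^\sharp=\Sigma^{-1/2}s$, with the inverse taken on that range. Direct computation and Gaussian integration by parts give, respectively,

$$\mathbb E\,\Delta_x\Delta_Y\nabla F(0)=-\Delta_x\nabla R(0),\qquad\mathbb E\big[\langle Z,s^\sharp\rangle\,\Delta_x\Delta_Y\nabla F(0)\big]=\Delta_x\nabla^2\bar F(0)\,s.$$

These two vectors therefore have norm at most $q(x)$ and $|s^\sharp|q(x)$. Expand $R$ to first order and $\bar F$ to second order. The integrand defining $\Lambda(\cdot,F)$ becomes

$$\tfrac12\langle s,\nabla^2\bar F(0)s\rangle+\int_0^1\Big(\langle s,\Delta_{rs}\nabla R(0)\rangle+(1-r)\langle s,\Delta_{rs}\nabla^2\bar F(0)s\rangle\Big)dr.$$

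The quadratic term has the same integral under $\eta$ and $\rho^\circ$. By Cauchy–Schwarz and (12),

$$\begin{aligned}|\Lambda(\eta,F)-\Lambda(\rho^\circ,F)|&\le\int\!\!\int_0^1|s|(1+|s^\sharp|)\,q(rs)\,dr\,(\eta+\rho^\circ)(ds)\\&\le C_1\Big(\int q^2\,dS(\eta+\rho^\circ)\Big)^{1/2}\le C_2\,\mathcal E_2(\rho^\circ,F)^{1/2},\end{aligned}$$

with constants depending only on $\rho$.

Now take $\nu_u=\alpha\{(1-u)\eta+u\rho^\circ\}$ for $u\in[1/\alpha,1]$. Since $\mathcal E_2(\nu_u,F)\ge\alpha^2u^2\mathcal E_2(\rho^\circ,F)$, the function $C_2/u$ is a 2-speed, and its integral is $C_2\log\alpha$. Finally, $\nu_{1/\alpha}=(\alpha-1)\eta+\rho^\circ$, so (3) and (10) give $\mathcal B_2(\alpha\eta,\nu_{1/\alpha})^2\le2\operatorname{tr}\Sigma$. $\square$

*Part (a).* By (11), replacing $\nu$ by $t\nu$ with $t\ge1$ multiplies $\mathcal E_1+\mathcal E_2$ by a factor between $t$ and $t^2$. Rescaling curves then gives

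$$b(\alpha)\le b(t\alpha)\le\sqrt t\,b(\alpha),\qquad t\ge1.\tag{13}$$

Since $\nu_A^i=\alpha P_0(A)\rho^i$, the claim follows from Theorem 2 and the first inequality in (13).

*Parts (b) and (c).* The second inequality in (13) shows that $b(\alpha)/\sqrt\alpha$ is nonincreasing. By Lemma 5,

$$d(\alpha)\ge\sqrt\alpha\,\mathcal W_*(\rho^1,\rho^2)-\alpha\int|s|\,d(\rho^1+\rho^2).$$

Together with (a), this proves the limits at zero, as well as (c) for $\alpha\le1$.

Assume finite fourth moments and let $\varphi^i=N(0,\Sigma(\rho^i))$. By (10),

$$\mathcal B_2(\alpha\varphi^1,\alpha\varphi^2)\le\sqrt\alpha\,\mathcal W(\varphi^1,\varphi^2)=\sqrt\alpha\,\mathcal G(\rho^1,\rho^2).$$

Lemma 12 then yields

$$\mathcal B_2(\alpha\rho^1,\alpha\rho^2)\le\sqrt\alpha\,\mathcal G(\rho^1,\rho^2)+C(1+\log\alpha),\qquad\alpha\ge1.\tag{14}$$

Gelbrich's inequality gives $d(\alpha)\ge\sqrt\alpha\,\mathcal G(\rho^1,\rho^2)$, which completes (c).

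The proof of (14) did not use equality of the marginals. In the general case we may thus apply it to the restrictions $\rho^i_N$ of $\rho^i$ to $\{|s|\le N\}$. By (3) and (10),

$$\limsup_{\alpha\to\infty}\frac{b(\alpha)}{\sqrt\alpha}\le\mathcal G(\rho^1_N,\rho^2_N)+\sum_{i=1}^2\Big(\int_{|s|>N}|s|^2d\rho^i\Big)^{1/2}.$$

Letting $N\to\infty$ and using Gelbrich's inequality again completes (b).

*Part (d).* By (b), $\mathcal G\le\mathcal W_*$. Suppose that equality holds. Let $\gamma$ be an optimal coupling of $\rho^1$ and $\rho^2$, let $\Gamma$ be its $4\times4$ second-moment matrix, and let $\mathcal V$ be the range of $\Gamma$. Then $\gamma$ is concentrated on $\mathcal V$. The law $N(0,\Gamma)$ couples the two Gaussian laws at cost $\mathcal G^2$, so its support $\mathcal V$ is cyclically monotone by (F3).

It follows that, for $(x,y),(x',y')\in\mathcal V$,

$$\langle x,y\rangle\ge0,\qquad\langle x,y'\rangle=\langle x',y\rangle.\tag{15}$$

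The first relation comes from the cycle formed by $(x,y)$ and the origin. For the second, take finer and finer cycles along $(x,y)\cos t+(x',y')\sin t$, as $t$ runs over one period. In the limit $\langle y,x'\rangle-\langle y',x\rangle\le0$, and exchanging the two points gives equality.

Let $w=\int s\,d\rho^1=\int s\,d\rho^2$. This vector is nonzero, because the jumps are nonnegative and $\rho^1\ne\rho^2$. Moreover, $(w,w)=\int(s,s')\,d\gamma\in\mathcal V$. By (15), $\langle x-y,w\rangle=0$ on $\mathcal V$.

Let $e$ be a unit vector orthogonal to $w$. Since $k=2$, every point of $\mathcal V$ has the form $(tw+pe,\,tw+qe)$ with $(pe,qe)\in\mathcal V$. These pairs $(p,q)$ form a subspace of $\mathbb R^2$ on which $pq\ge0$. They are therefore multiples of one vector $(c_1,c_2)$ with $c_1,c_2\ge0$. Equality of the marginals gives

$$0=\int(|s|^2-|s'|^2)\,d\gamma=\int(p^2-q^2)\,d\gamma.$$

Thus either $c_1=c_2$ or $p=q=0$ $\gamma$-almost everywhere. In both cases $\gamma$ is concentrated on $\{s=s'\}$, so $\rho^1=\rho^2$, a contradiction.

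### 8.5. Proof of Theorem 4

The upper bound is (1). For the lower bound, fix $A\in\mathcal X$, $t\in[0,1]$ and $\epsilon>0$. Choose a compact set $K\subset\mathbb R^k_+$ such that $\int_{K^c}|s|^2d\nu^i_A\le\epsilon^2$ for $i=1,2$. Since $\nu^i_A(K)<\infty$, we can split $K$ into finitely many Borel cells $K_l$ of diameter at most $\delta$, where $\delta^2\nu^i_A(K)\le\epsilon^2$.

The measures $B\mapsto\nu^i(K_l\times B)$ and $B\mapsto m^i_B$ on $\mathbb X$ are finite and atomless. By (F2), there is $A'\subset A$ such that

$$\nu^i_{A'}(K_l)=t\,\nu^i_A(K_l),\qquad m^i_{A'}=t\,m^i_A\qquad\text{for all }i\text{ and }l.$$

Couple $\nu^i_{A'}$ and $t\nu^i_A$ inside each cell, and exchange the mass outside $K$ with the origin. This gives $\mathcal W_*(\nu^i_{A'},t\nu^i_A)^2\le3\epsilon^2$. By Lemma 5 and the triangle inequality,

$$d_{\mathcal W}\ge\mathcal W_*(\nu^1_{A'},\nu^2_{A'})-tM\ge\sqrt t\,\mathcal W_*(\nu^1_A,\nu^2_A)-2\sqrt3\,\epsilon-tM.$$

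Hence $d_{\mathcal W}\ge\sqrt t\,D-tM$ for every $t\in[0,1]$. If $D\le2M$, the choice $\sqrt t=D/(2M)$ gives $d_{\mathcal W}\ge D^2/(4M)$. If $D>2M$, the choice $t=1$ gives $d_{\mathcal W}\ge D-M$, and in this case $(D-M)(D+4M)\ge D^2$. Both cases imply (5).

### 8.6. Proof of Lemma 5

Let $\nu\in\mathcal M$ have finite first absolute moment. List the points of a Poisson process with intensity $\nu$ as $J_1,J_2,\dots$ in order of nonincreasing norm, padding with zeros if there are finitely many. Set $X=\sum_lJ_l$ and denote its law by $\mathcal L(X)$. The measure

$$\gamma=\mathbb E\Big[\delta_{(X,J_1)}+\sum_{l\ge2}\delta_{(0,J_l)}\Big]$$

is a coupling of $\mathcal L(X)$ and $\nu$ in the sense of Definition 1. Its cost is the expectation of

$$\Big|\sum_{l\ge2}J_l\Big|^2+\sum_{l\ge2}|J_l|^2\le\sum_{\substack{l,l'\ge2\\l\ne l'}}|J_l||J_{l'}|+2|J_1|\sum_{l\ge2}|J_l|=\sum_{l\ne l'}|J_l||J_{l'}|.$$

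The second factorial moment measure of the process is $\nu\otimes\nu$ [16], so the last sum has mean $(\int|s|\,d\nu)^2$. Therefore

$$\mathcal W_*(\mathcal L(X),\nu)\le\int|s|\,d\nu.$$

Apply this to $\nu^1$ and $\nu^2$, obtaining $X^1$ and $X^2$. Their means agree, so

$$\mathcal W(Q_{\nu^1},Q_{\nu^2})=\mathcal W(X^1,X^2)\ge\mathcal W_*(\mathcal L(X^1),\mathcal L(X^2)).$$

The triangle inequality for $\mathcal W_*$ concludes the proof.

### 8.7. Proof of Proposition 6

For $x\in\mathbb R^k$ and $y\in\mathbb R$,

$$|x-y\mathbf 1|^2=|x-\bar x\mathbf 1|^2+k(\bar x-y)^2.\tag{16}$$

Let $X=\tilde{\boldsymbol\mu}(A)$. Its components have equal means, so $\mathbb E|X-\bar X\mathbf 1|^2=V_A$. By disintegration, any coupling of $\bar X$ with $\tilde\mu^{\rm co}_1(A)$ extends to a coupling of $X$ with it. This proves the identity, and Proposition 1 gives the bound by $\mathcal B_n$. Taking $A=\mathbb X$ shows that $d_{\mathcal W}^2\ge V_{\mathbb X}$.

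Each map $s\mapsto s_j\mathbf 1$ sends $\nu_A$ to $\nu^{\rm co}_A$. Averaging the costs of these $k$ maps and using (16), we get $\mathcal W_*(\nu_A,\nu^{\rm co}_A)^2\le2V_A\le2V_{\mathbb X}$.

### 8.8. Proof of Corollary 7

Let $a=\alpha P_0(A)>0$, so that $V_A=(k-1)a$. The curve

$$\nu_u(dx)=ua\,x^{-1}e^{-ux}\,dx,\qquad x>0,\quad u\in[1,k],$$

joins $\pi_A$ to $\bar\nu_A$. The variances at its endpoints are $a$ and $a/k$. For $A=\mathbb X$, Proposition 6 and Gelbrich's inequality give

$$d_{\mathcal W}^2\ge(k-1)\alpha+(\sqrt k-1)^2\alpha=2(k-\sqrt k)\alpha.$$

For the upper bound, note that $\psi_u(\xi)=-ua\log(1-i\xi/u)-ia\xi$. Put $\tau=\tau(\xi)=-i\xi/(u-i\xi)$, so that $|\tau|<1$ and $i\xi=-u\tau/(1-\tau)$. Then

$$K_{\nu_u}(\xi,\xi')=-ua\log\big(1-\tau(\xi)\overline{\tau(\xi')}\big),$$

$$\partial_u\psi_u(\xi)=a\{\log(1-\tau)+\tau\}=\frac{ia\xi}u\Big(\frac\tau2-\sum_{n\ge2}\frac{\tau^n}{n(n+1)}\Big).$$

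For $F=\sum_lc_le_{\xi_l}$, let $z_n=\sum_li\xi_lc_l\,\tau(\xi_l)^n$. Set $h_n=\sum_{1\le j<n}1/j$, so that $\frac12\log^2(1-x)=\sum_nh_nx^n/n$. By (7),

$$(\mathcal E_1+\mathcal E_2)(\nu_u,F)=ua\sum_{n\ge1}\frac{1+uah_n}n|z_n|^2,\qquad\frac d{du}\Lambda(\nu_u,F)=\frac au\Big(\frac{z_1}2-\sum_{n\ge2}\frac{z_n}{n(n+1)}\Big).$$

By Cauchy–Schwarz, the curve has a 2-speed $g$ with

$$g(u)^2=\frac a{u^3}\sum_{n\ge1}\frac1{n(n+1)^2(1+uah_n)}\le\frac a{4u^3}\Big(1+\frac{0.421}{1+a}\Big).$$

Here we used $h_1=0$, $h_n\ge1$ for $n\ge2$, and $4\sum_{n\ge2}n^{-1}(n+1)^{-2}=7-4\zeta(2)<0.421$. Since $\int_1^ku^{-3/2}du=2(1-k^{-1/2})$,

$$k\,\mathcal B_2(\bar\nu_A,\pi_A)^2\le(\sqrt k-1)^2\Big(a+\frac{0.421\,a}{1+a}\Big).$$

The right-hand side increases with $a\le\alpha$, and Proposition 6 concludes the proof.

### 8.9. Proof of Theorem 8

The first inequality is Theorem 3(a). For $F\in\mathcal T$, set

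$$H(x,y)=F(x,y)-F(x,0)-F(0,y)+F(0,0).$$

The integrand defining $\Lambda$ is the sum of $H(s)$, a function of $s_1$ that is $O(s_1^2)$, and a function of $s_2$ that is $O(s_2^2)$. The last two have the same integrals under $\rho^1$ and $\rho^2$. Moreover, $H$ vanishes on the axes and $|\partial_1H(x,y)|\le C_Fy$. Fubini's theorem gives

$$\Lambda(\rho^1,F)-\Lambda(\rho^2,F)=\iint\partial_1H(x,y)\,T(x\mid y)\,dx\,\pi(dy).\tag{17}$$

Now decompose

$$\partial_1H(x,y)=\Delta_{(0,y)}\partial_1F(0)+\Delta_{(x,0)}\Delta_{(0,y)}\partial_1F(0).$$

The segment $\nu_u=\alpha\{(1-u)\rho^1+u\rho^2\}$, $u\in[0,1]$, satisfies $\nu_u\ge\alpha\theta\rho^{\rm ind}$. Hence

$$\mathcal E_1(\nu_u,F)\ge\alpha\theta\int|\Delta_{(0,y)}\partial_1F(0)|^2\,\pi(dy),$$

$$\mathcal E_2(\nu_u,F)\ge(\alpha\theta)^2\iint|\Delta_{(x,0)}\Delta_{(0,y)}\partial_1F(0)|^2\,\pi(dx)\,\pi(dy).$$

In the second line, the two orderings of the axes cancel the factor $1/2$ in $\mathcal E_2$. Let $U_1$ and $U_2$ be the two summands on the right of (6), which we may assume finite. Applying Cauchy–Schwarz to the two parts of (17) yields

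$$\Big|\frac d{du}\Lambda(\nu_u,F)\Big|\le\sqrt{U_1\mathcal E_1}+\sqrt{U_2\mathcal E_2}\le\sqrt{U_1+U_2}\,\sqrt{\mathcal E_1+\mathcal E_2}.$$

Thus the constant $\sqrt{U_1+U_2}$ is a 2-speed.

### 8.10. Proof of Corollary 9

Suppose that $\pi(x)\ge c_0>0$ on an interval $I$ of length $3h$, at positive distance from the origin. Split $I$ into consecutive intervals $I_1,I_2,I_3$ of length $h$. Let $\sigma^1$ and $\sigma^2$ be the uniform distributions on $I_1\cup I_3$ and on $I_2$, which have the same mean. Put $\sigma=\sigma^1+\sigma^2$ and $\kappa=c_0h/2$, so that $\kappa\sigma\le\pi/2$. Define

$$\eta^1=\sigma^1\otimes\sigma^1+\sigma^2\otimes\sigma^2,\qquad\eta^2=\sigma^1\otimes\sigma^2+\sigma^2\otimes\sigma^1,$$

$$\rho^i_\lambda=\rho^{\rm ind}+\lambda\kappa\,(\eta^i-\sigma\otimes\delta_0-\delta_0\otimes\sigma).$$

Both $\rho^i_\lambda$ have marginals $\pi$ and dominate $\rho^{\rm ind}/2$.

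By (3), $\mathcal W_*(\rho^1_\lambda,\rho^2_\lambda)^2\le C\lambda$. On the other hand, $\rho^2_\lambda$ gives no mass to $I_2\times I_2$, while $\rho^1_\lambda$ gives mass $\lambda\kappa/4$ to the concentric square of side $h/2$. Every coupling moves this mass by at least $h/4$. Hence $D\asymp\sqrt{\alpha\lambda}$. Since $M\asymp\alpha$, we also have $D^2/(D+4M)\asymp\min\{\lambda,\sqrt{\alpha\lambda}\}$.

Finally,

$$\rho^1_\lambda-\rho^2_\lambda=\lambda\kappa\,(\sigma^1-\sigma^2)\otimes(\sigma^1-\sigma^2).$$

Thus $T$ vanishes outside $I\times I$ and $|T|\le\lambda/2$. Because $\sigma^1$ and $\sigma^2$ have the same mean, $\int T(x\mid y)\,dx=0$. Theorem 8 gives $\mathcal B_2\le C\lambda$ for every $\alpha$. Together with $\mathcal B_2\le D$ and Theorem 4, this proves the claim.

### 8.11. Proof of Theorem 10

Here $c$ and $C$ denote positive absolute constants that may change from line to line. By (3), $D^2\le4\alpha\lambda$. The measure $\rho_\lambda$ gives mass $\lambda\pi((1,\infty))>\lambda/5$ to points at distance at least 1 from the axes, so $D^2\ge\alpha\lambda/5$.

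*Upper bound.* If $\lambda\ge1/2$ or $\alpha\le\lambda$, then $\mathcal B_2^2\le4\alpha\lambda\le C\Psi$. Otherwise set $\ell=\log(1+\alpha/\lambda)\ge\log2$. Let $\rho'$ agree with $\rho_\lambda$ on $[0,\ell]^2$ and with $\rho^{\rm ind}$ elsewhere. It has marginals $\pi$ and dominates $\rho^{\rm ind}/2$. For the pair $(\rho',\rho^{\rm ind})$ we have $T(x\mid y)=\lambda\mathbb 1_{\{x<y\le\ell\}}$, so Theorem 8 gives

$$\mathcal B_2(\alpha\rho',\alpha\rho^{\rm ind})^2\le2\alpha\lambda^2+4\lambda^2\int_0^\ell\frac{e^{-y}}y\int_0^yxe^x\,dx\,dy\le2\alpha\lambda^2+4\lambda^2\ell.$$

By (3) and (10),

$$\mathcal B_2(\alpha\rho_\lambda,\alpha\rho')^2\le4\alpha\lambda\int_\ell^\infty ye^{-y}dy=4\alpha\lambda(1+\ell)e^{-\ell}\le4\lambda^2(1+\ell).$$

The triangle inequality yields $\mathcal B_2(\alpha\rho_\lambda,\alpha\rho^{\rm ind})^2\le C\Psi$.

*Lower bound.* Project the two evaluations at $\mathbb X$ on the diagonal and compare standard deviations. This gives

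$$d_{\mathcal W}\ge\sqrt\alpha\,(\sqrt{1+\lambda}-1)\ge c\lambda\sqrt\alpha.$$

Set $R=\min\{\alpha,1\}/\lambda$. Since $\log(1+\alpha/\lambda)\le\alpha+\log(1+R)$, it remains to show that

$$d_{\mathcal W}^2\ge c\lambda^2\log(1+R).\tag{18}$$

As $M\le4\alpha$, Theorem 4 gives $d_{\mathcal W}^2\ge c\min\{\alpha\lambda,\lambda^2\}$. This implies (18) when $R\le e^{64}$.

Assume now that $R>e^{64}$, and put $a=\lambda\sqrt R$. Then $a\le\alpha$ and $a\le R^{-1/2}\le1/4$. Choose $A$ with $\alpha P_0(A)=a$. The evaluations at $A$ are distributed as

$$X=(G_0+G_1,\,G_0+G_2),\qquad Y=(Y_1,Y_2).$$

Here $G_0,G_1,G_2$ are independent gamma variables with shapes $\lambda a$, $(1-\lambda)a$ and $(1-\lambda)a$, and $Y_1,Y_2$ are independent gamma variables with shape $a$. All have unit scale.

For the integers $1\le j\le(\log R)/32$, let $r_j=4j$ and $B_j=(r_j-2,r_j+2)^2$. Let $\phi_j:\mathbb R\to[0,1]$ be 1-Lipschitz, equal to 1 on $[r_j-1,r_j+1]$ and to 0 outside $(r_j-2,r_j+2)$. Set

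$$f_j(x)=\phi_j(x_1)\phi_j(x_2),\qquad\epsilon_j=\mathbb Ef_j(X)-\mathbb Ef_j(Y),\qquad p_j=\mathbb P(X\in B_j)+\mathbb P(Y\in B_j).$$

The function $f_j$ is $\sqrt2$-Lipschitz and vanishes outside $B_j$. Under any coupling, Cauchy–Schwarz gives

$$\epsilon_j^2\le2p_j\,\mathbb E\big[|X-Y|^2\,\mathbb 1_{\{X\in B_j\text{ or }Y\in B_j\}}\big].$$

The squares $B_j$ are disjoint, so

$$4\,\mathcal W(X,Y)^2\ge\sum_j\epsilon_j^2/p_j.\tag{19}$$

We first bound $\epsilon_j$ from below. Let $\Phi_j(x)=\mathbb E\phi_j(x+G_1)$. Conditioning on $G_0$ shows that $\epsilon_j=\operatorname{Var}\Phi_j(G_0)$. By Markov's inequality, $\mathbb P(G_i>1)\le1/4$. Hence $\Phi_j\ge3/4$ on $[r_j-1,r_j]$ and $\Phi_j\le1/4$ on $[0,1]$. For $x\ge1$, the density of $G_0$ is at least $\lambda a\,x^{-1}e^{-x}$. Writing the variance as half the mean squared difference of two independent copies, we obtain

$$\epsilon_j\ge\tfrac14\,\mathbb P(G_0\le1)\,\mathbb P(r_j-1\le G_0\le r_j)\ge\tfrac3{16}\,\lambda a\,r_j^{-1}e^{-r_j}.$$

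Next we bound $p_j$ from above. If $X\in B_j$, then either $G_0>1$ or both $G_1$ and $G_2$ lie in $(r_j-3,r_j+2)$. For $x\ge1$, a gamma density with shape at most $a$ is bounded by $2a\,x^{a-1}e^{-x}$. Therefore

$$p_j\le\lambda a+Ca^2r_j^{2a-2}e^{-2r_j}.$$

Since $r_j\le(\log R)/8$, we have $r_j^2e^{2r_j}\le\sqrt R=a/\lambda$. Moreover, $r_j^{2a}\le\exp(2R^{-1/2}\log R)\le e^2$. Thus $p_j\le Ca^2r_j^{-2}e^{-2r_j}$.

Every term in (19) is consequently at least $c\lambda^2$, and there are at least $(\log R)/64$ terms. This proves (18).
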